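# Empirical Best Prediction and MSPE Estimation Under a Fay–Herriot Model Whose Sampling Errors May Depend on the Small Area Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Fay–Herriot model for $m$ areas when the random effect and the standardized sampling error have an arbitrary unknown joint distribution. The variance, skewness and kurtosis of the sampling error may thus all depend on the small area mean. Only area level data are used. We show that, if the standard errors become dense in an interval, the mean squared prediction error (MSPE) of the best predictor can be attained asymptotically under no distributional condition beyond finite variances. We then find the optimal rate. For smoothness $\alpha$ and $N$ equally spaced standard errors, the minimax excess MSPE is $m^{-\alpha/(\alpha+1)}+N^{-2\alpha}$, up to logarithmic factors. One predictor attains this rate for every $\alpha$, and its conditional MSPE can be estimated at the same rate. For normal sampling errors with unknown, mean-dependent variances, its excess MSPE is of order $m^{-1}$, up to logarithmic factors. Knowing the sampling kurtosis, or any fixed number of sampling moments, does not improve the minimax rate.

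*Some key words:* Empirical Bayes; Mean squared prediction error; Minimax rate; Sampling kurtosis.

## 1. INTRODUCTION

Fay and Herriot (1979) improved on direct survey estimates of income in small places by shrinking them towards a regression fit. Their model is $Y_i=\theta_i+e_i$ with $\theta_i=\mathbf x_i'\boldsymbol\beta+v_i$, where $v_i\sim N(0,\psi)$ and $e_i\sim N(0,D_i)$ are independent and $D_i$ is known. Prasad and Rao (1990) gave a second-order unbiased estimator of the MSPE of the empirical best linear unbiased predictor (EBLUP). Lahiri and Rao (1995) showed that it tolerates non-normal random effects.

Chen, Lahiri and Rao (2025) dropped normality of the sampling errors as well, and formulated a model in which $e_i$ and $v_i$ are only uncorrelated. In return they require the sampling kurtosis, which is hard to obtain under general designs (Rao and Rao, 2026). Their model raises a larger question. Outside the normal case the EBLUP generally falls short of the best predictor by an amount of order one, whereas the kurtosis correction is of order $m^{-1}$. Can the best predictor and its MSPE be learned from area level data when the sampling errors have an unknown distribution and need not be independent of the area means? Such dependence is common, since the variance of an estimated proportion or income usually changes with its mean.

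Nonparametric empirical Bayes theory gives excess risk close to $m^{-1}$ for normal errors with known variances (Jiang and Zhang, 2009; Soloff, Guntuboyina and Sen, 2025). Chen, Deb and Ignatiadis (2026) treat approximately normal errors. Ho (2025) and Zhao and Sugasawa (2026) allow unknown variances in a normal model, using a variance estimate from each area. Ignatiadis et al. (2023) need no error model but use replicate observations. Unequal precisions are known to identify an unknown error distribution that is independent of the signal (Linton and Whang, 2002; Meister, Stadtmüller and Wagner, 2010).

We treat the standard error $D_i^{1/2}$ as a regressor with a random coefficient, in the sense of Beran and Hall (1992). The conditional mean of such a coefficient is the derivative of a conditional quantile (Hoderlein and Mammen, 2007). Gaillac (2023) used this formula to predict individual coefficients, and obtained optimal rates under smoothness conditions on the conditional distribution of the response. Its weak form also underlies the method of Neklyudov et al. (2023). The formula is therefore not new. Our contributions are:

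- consistency with no smoothness at all;
- the minimax rate when no smoothness in the regressor is assumed, including its dependence on the number of distinct sampling variances;
- an adaptive predictor and a conditional MSPE estimator that attain this rate.

Section 2 describes the model. Section 3 gives a predictor that is consistent for every distribution with finite variances. Section 4 gives the adaptive predictor and its MSPE estimator, and Section 5 gives matching lower bounds. Proofs are in the Appendix.

## 2. A SEMI-PARAMETRIC FAY–HERRIOT MODEL AND THE BEST PREDICTOR

Let $s_j=D_j^{1/2}$ be known, and consider the model
$$Y_j=\theta_j+e_j,\qquad \theta_j=\mathbf x_j'\boldsymbol\beta+v_j,\qquad e_j=s_j\varepsilon_j,\qquad j=1,\dots,m. \tag{1}$$
The pairs $(v_j,\varepsilon_j)$ are independent copies of a pair $(v,\varepsilon)$ with zero means, finite variances and unknown joint distribution $P$. If $E\varepsilon^2=1$, then $D_j$ is the sampling variance. We assume this only where stated.

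Model (1) contains all the cases simulated by Chen, Lahiri and Rao (2025). It also contains the case $e_j\mid v_j,\sigma_j\sim N(0,\sigma_j^2D_j)$, where $D_j$ is a smoothed variance and the unobserved factor $\sigma_j$ depends on $v_j$.

Fix an area $i$, and write $s=s_i$, $R_j=v_j+s_j\varepsilon_j$ and $R=v+s\varepsilon$. Let $g_a(r)=E(\varepsilon^a\mid R=r)$. If $R$ has a density $f$, put $J_a=g_af$, so that $J_0=f$. The best predictor of $\theta_i$ and the conditional variance of $\theta_i$ are
$$\theta_i^B=Y_i-sg_1(R_i),\qquad V_i=D_i\{g_2(R_i)-g_1^2(R_i)\}.$$
The *regret* of a predictor $\hat\theta_i$ is
$$MSPE(\hat\theta_i)-MSPE(\theta_i^B)=E(\hat\theta_i-\theta_i^B)^2 .$$
Its conditional MSPE is $CMSPE_i=E\{(\hat\theta_i-\theta_i)^2\mid \mathbf Y\}=V_i+(\hat\theta_i-\theta_i^B)^2$.

Suppose for the moment that $E\varepsilon^2=1$ and $Ev\varepsilon=0$. The EBLUP estimates $\theta_i^L=\mathbf x_i'\boldsymbol\beta+B_iR_i$, where $B_i=\psi/(\psi+D_i)$ and $\psi=Ev^2$. By the Cauchy–Schwarz inequality, the regret of $\theta_i^L$ is at least $[E\{(\theta_i^L-\theta_i)R_i^3\}]^2/ER_i^6$. If $v$ and $\varepsilon$ are independent, with kurtoses $\kappa_v$ and $\kappa_e$, then
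$$E\{(\theta_i^L-\theta_i)R_i^3\}=B_iD_i(D_i\kappa_e-\psi\kappa_v).$$
The last factor is the one in the cross-product term $g_{4i}$ of Chen, Lahiri and Rao (2025). Thus, whenever that term is needed, linear prediction is already inefficient at first order.

For a smooth function $G$ with bounded derivatives and $a=0,1,2$,
$$\frac{d^a}{du^a}E\,G(v+u\varepsilon)\Big|_{u=s}=E\{\varepsilon^aG^{(a)}(R)\}. \tag{2}$$
The left side can be estimated by comparing areas with different standard errors. Hence (2) can take the place of Stein's identity. Under smoothness it gives the formula of Hoderlein and Mammen (2007):
$$\theta_i^B=Y_i-s\,\frac{\partial Q}{\partial u}(\tau_i,s),$$
where $Q(\tau,u)$ is the $\tau$-quantile of $v+u\varepsilon$ and $Q(\tau_i,s)=R_i$. The best predictor extrapolates the area's quantile curve linearly to zero standard error.

We use the following regularity conditions, with fixed constants $A$ and $0<s_L<s_U$.

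**(r.1)** All $s_j$ lie in $[s_L,s_U]$. For a known $\Delta=\Delta_m$, every subinterval $I$ of length $|I|\ge\Delta$ contains between $m|I|/A$ and $Am|I|$ of the $s_j$, $j\ne i$.

**(r.2)** The dimension $p$ of $\boldsymbol\beta$ is fixed, and $\mathbf x_k'(\sum_{j\ne i}\mathbf x_j\mathbf x_j')^{-1}\mathbf x_k\le A/m$ for all $k$.

For $N$ groups of equal size with equally spaced standard errors, $\Delta$ is of order $1/N$.

From now on, sums over $j$ exclude $i$. Let $\hat{\boldsymbol\beta}$ be the ordinary least squares estimator without area $i$, and put $\hat R_k=Y_k-\mathbf x_k'\hat{\boldsymbol\beta}$ for all $k$. Given responses $z_j$, fit a polynomial of degree $q$ in $s_j$ by least squares to the areas with $|s_j-s|\le h$. Write its $a$th derivative at $s$ as $\sum_jw_j^{(a)}(h,q)z_j$. Finally, $[x]_M$ denotes $x$ truncated to $[-M,M]$, with the convention that $[x/y]_M=0$ if $y\le0$.

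## 3. AN EMPIRICAL BEST PREDICTOR

Let $W$ be a smooth even probability density supported on $[-1,1]$. Put $W_\delta(x)=W(x/\delta)/\delta$, and let $\overline W_\delta$ be its distribution function. Take $h=\max(4\Delta,m^{-1/5})$, $\delta=h^{1/4}$ and $M=h^{-1/10}$. Define
$$\hat f(r)=\sum_jw_j^{(0)}(h,1)W_\delta(\hat R_j-r),\qquad \hat J(r)=\sum_jw_j^{(1)}(h,1)\overline W_\delta(\hat R_j-r),$$
and
$$\hat g=[\hat J/\hat f]_M,\qquad \hat\theta_i^{EB}=Y_i-s\int\hat g(\hat R_i+z)W_\delta(z)\,dz .$$

**Result 1:** Assume (1), (r.1) and (r.2), with $s$ fixed and $\Delta\to0$. For every $P$ with finite variances,
$$MSPE(\hat\theta_i^{EB})\to MSPE(\theta_i^B)\qquad (m\to\infty).$$
If $E\varepsilon^2=1$, then $D_i(1-\int\hat g^2\hat f)$ converges in mean to the same limit.

No density is required. Apart from smoothing, the predictor needs only local linear regressions on the standard errors.

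## 4. A RATE-OPTIMAL PREDICTOR AND ITS MSPE ESTIMATOR

For rates we need conditions on $P$. Apart from (r.3), they concern only the standard error $s$ of the target area.

**(r.3)** $E\exp\{(|v|+|\varepsilon|)/A\}\le A$.

**(r.4)** $R$ has a density $f$, and $f(r')\le Af(r)$ for all $r'$ in $U_r=\{r':|r'-r|\le(1+|r|)^{-1}\}$. Also $\Pr(R\ge r)\le Af(r)$ for $r\ge0$, and $\Pr(R\le r)\le Af(r)$ for $r\le0$.

**(r.5)** For $a=0,1,2$ and all $r$, the $C^\alpha$ norm of $J_a$ on $U_r$ is at most $A(1+|r|)^Af(r)$.

The $C^\alpha$ norm bounds the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constant, of exponent $\alpha+1-\lceil\alpha\rceil$, of the last one. Let $\mathcal P_\alpha$ be the class defined by (r.3)–(r.5). Let $\mathcal P_\infty$ be the class in which (r.5) is replaced by
$$|E(\varepsilon^ae^{\mathrm itR})|\le Ae^{-|t|/A},\qquad a=0,1,2 .$$

For large $A$, the class $\mathcal P_\infty$ contains the normal Fay–Herriot model. It also contains every model in which $\varepsilon\mid v,\sigma\sim N(0,\sigma^2)$ and $(v,\sigma)$ has an arbitrary distribution on a given compact subset of $\mathbb R\times(0,\infty)$. Indeed, each normal component satisfies the required inequalities with a common constant, and mixing preserves them.

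The reason for a second predictor is as follows. Differentiating an empirical distribution function in $s$ with bandwidth $1/T$ has variance of order $T^3/m$. With squared bias $T^{-2\alpha}$, the usual balance gives only $m^{-2\alpha/(2\alpha+3)}$. However, the part of the distribution of $v+u\varepsilon$ at frequency $T$ changes in $u$ only on the scale $1/T$. Giving each frequency band its own bandwidth reduces the variance to $T^2/m$. The same link between frequency and direction occurs in ridgelet analysis (Candès, 1999). To adapt to $\alpha$ we threshold the bands, as in Donoho and Johnstone (1994).

Call a compactly supported function *Gevrey* if its $k$th derivative is bounded by $C^{k+1}(k!)^2$ for all $k$. Gevrey cut-off functions exist, and their Fourier transforms are $O\{\exp(-c|x|^{1/2})\}$. Let $K$ be a real even function whose Fourier transform is Gevrey, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Write $K_T(x)=TK(Tx)$.

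Put $L=\lceil\log m\rceil$, $\eta=m^{-1/2}$ and
$$T_l=2^lL^6,\qquad h_l=(L^3T_l)^{-1},\qquad l=0,\dots,l^*,$$
where $l^*$ is the largest $l$ with $T_l\le\min\{\eta^{-1},(4L^5\Delta)^{-1}\}$. Let $H_0=K_{T_0}$ and $H_l=K_{T_l}-K_{T_{l-1}}$. Let $G_{a,l}$ be the $a$-fold integral of $H_l$, taken from $-\infty$ if $\hat R_i\ge0$ and from $+\infty$ otherwise. Thus $G_{a,l}^{(a)}=H_l$, and the choice of side matters only for $l=0$. Define
$$\hat J_{a,l}=\sum_jw_j^{(a)}(h_l,L)\,G_{a,l}(\hat R_j-\hat R_i),$$
$$\bar f=\frac{T_0}{mh_0}\,\#\{j\neq i:|s_j-s|\le h_0,\ |\hat R_j-\hat R_i|\le T_0^{-1}\},$$
$$t_l=L^\lambda\{\eta T_l\bar f^{1/2}+(\eta T_l)^2\},\qquad \hat J_a=\hat J_{a,0}+\sum_{l=1}^{l^*}\hat J_{a,l}\,1(|\hat J_{a,l}|>t_l).$$
Here $\lambda$ is a sufficiently large absolute constant. With $M=L^4$, put $\hat g_a=[\hat J_a/\hat J_0]_M$, or $\hat g_a=0$ if no level $l$ exists. The predictor and its MSPE estimator are
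$$\hat\theta_i=Y_i-s\hat g_1,\qquad mspe_i=D_i\max(0,\hat g_2-\hat g_1^2). \tag{3}$$
They do not depend on $\alpha$ or $A$.

**Result 2:** Assume (1), (r.1) and (r.2), and let
$$\mathcal E=E(\hat\theta_i-\theta_i^B)^2+E(mspe_i-V_i)^2 .$$
There are constants $C$ and $m_0$, depending only on $\alpha,A,p,s_L,s_U$, such that the following hold for $m\ge m_0$.

(i) If $P\in\mathcal P_\alpha$ with $0<\alpha<\infty$, then $\mathcal E\le L^C\{m^{-\alpha/(\alpha+1)}+\Delta^{2\alpha}\}$.

(ii) If $P\in\mathcal P_\infty$ and $\Delta\le L^{-12}$, then $\mathcal E\le L^C/m$.

The same bounds hold for $E(mspe_i-CMSPE_i)^2$.

(iii) Suppose that each $Y_k$ is observed with an arbitrary random perturbation $\xi_k$. Let $\eta\in[m^{-1/2},1]$ satisfy $\Pr(\max_k|\xi_k|>\eta)\le\eta^2$ and $E\xi_i^2\le\eta^2$. If (3) is computed from the perturbed data with this $\eta$, the bounds on $\mathcal E$ hold with $\eta^2$ in place of $1/m$.

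By (ii), giving up normality, independence and the sampling variances (except up to a common factor) costs only a logarithmic factor when the normal model is in fact true. For this, a power of $\log m$ equally spaced standard errors is enough.

By (iii), model (1) need hold only approximately. Suppose that each area has its own unit level population and that $e_j=s_j\sigma_jS_j/n_j^{1/2}$. Given the population, $S_j$ is a sum of $n_j\ge n$ independent copies of a standardized variable bounded by $A$. By Sakhanenko (1984), there is then a standard normal $Z_j$ with
$$\Pr(|S_j-n_j^{1/2}Z_j|>C\log n_j+x)\le Ce^{-x/C},\qquad C=C(A).$$
Let the pairs $(v_j,\sigma_j)$ be as in the example above. Then (iii) applies with $\varepsilon_j=\sigma_jZ_j$ and $\eta$ of order $m^{-1/2}+n^{-1/2}\log(mn)$. Hence (3) estimates the best predictor of the limiting model with mean squared error $m^{-1}+n^{-1}$, up to logarithmic factors.

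## 5. LOWER BOUNDS

Fix $k\ge4$. Let $\mathcal P_{\alpha,k}$ consist of those $P\in\mathcal P_\alpha$ for which $v$ is standard normal and the first $k$ conditional moments of $\varepsilon$ given $v$ are standard normal. In this class $\psi$, $D_j$ and both kurtoses are known, and $e_j$ and $v_j$ are uncorrelated. We also let $\boldsymbol\beta$ be known. Write
$$\mathcal R_m=\inf_{\tilde\theta}\sup_{\mathcal P_{\alpha,k}}E(\tilde\theta-\theta_i^B)^2,\qquad \mathcal V_m=\inf_{\tilde V}\sup_{\mathcal P_{\alpha,k}}E(\tilde V-V_i)^2,$$
with infima over all functions of the data.

**Result 3:** Let $0<\alpha<\infty$, let all $s_j$ lie in $[s_L,s_U]$, and let $A$ be large enough in terms of $\alpha,s_L,s_U$. In each case below there is a $c>0$ such that the bound holds for all large $m$.

(i) If (r.1) holds with $\Delta\le m^{-1/(2\alpha+2)}$, then $\min(\mathcal R_m,\mathcal V_m)\ge cm^{-\alpha/(\alpha+1)}$.

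(ii) If each $s_j$ either equals $s$ or differs from it by at least $\Delta'=\Delta'_m\in(0,s_U]$, then $\min(\mathcal R_m,\mathcal V_m)\ge c(\Delta'/L^2)^{2\alpha}$.

(iii) If the $s_j$ take values in a fixed finite set, then $\mathcal R_m\ge c$.

Consider $N$ equal groups with equally spaced standard errors. Results 2 and 3 show that the minimax regret, over $\mathcal P_\alpha$ or over $\mathcal P_{\alpha,k}$, is
$$m^{-\alpha/(\alpha+1)}+N^{-2\alpha}$$
up to logarithmic factors. The same is true of the minimax error in estimating $V_i$. Part (iii) shows the effect of dependence. Under independence, two levels of precision can identify the model (Meister, Stadtmüller and Wagner, 2010), but here no fixed finite set of levels suffices.

## 6. DISCUSSION

In model (1), the information needed for best prediction lies in the spread of the sampling variances. With enough spread, the sampling kurtosis need not be supplied. Without it, no fixed number of known sampling moments determines the best predictor.

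The essential assumption is that $(v_j,\varepsilon_j)$ has the same distribution, at least approximately, at all levels of precision. The normal Fay–Herriot model makes this assumption too. It fails if the random effects are related to the sample allocation in a way that the covariates do not capture. For means of very few non-normal units, Result 2(iii) gives only an approximation.

The estimator $mspe_i$ targets the conditional MSPE, and we do not claim that it is second-order unbiased. We have not optimized the logarithmic factors. The tuning in Section 4 was chosen to keep the proof short, and it would need numerical study before practical use.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that may change from line to line. For $f>0$,
$$f\,\big|[\hat J/\hat f]_M-[J/f]_M\big|\le|\hat J-J|+M|\hat f-f| . \tag{A.1}$$
To see this, insert $[\hat J/f]_M$ and use $|[tx]_M-[x]_M|\le M\{1-\min(t,1/t)\}$ for $t>0$. The case $\hat f\le0$ is immediate.

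Let $\mathbf X$ be the design matrix without area $i$. By (r.2),
$$\max_k|\mathbf x_k'(\hat{\boldsymbol\beta}-\boldsymbol\beta)|\le(A/m)^{1/2}\|\mathbf X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\| . \tag{A.2}$$
The vector on the right is the projection of the regression errors onto a space of dimension $p$.

**Lemma 1.** Let $a\le2$, $q\ge\max(a,1)$ and $4q^2\Delta\le h\le s_U-s_L$. The weights $w_j=w_j^{(a)}(h,q)$ satisfy $\sum_jw_j\pi(s_j)=\pi^{(a)}(s)$ for every polynomial $\pi$ of degree at most $q$. At most $2Amh$ of them are non-zero, and $|w_j|\le Cq^{2a+2}/(mh^{a+1})$.

*Proof.* The interval $I=[s-h,s+h]\cap[s_L,s_U]$ has length between $h$ and $2h$, so (r.1) gives the count. Let $\|\cdot\|$ be the supremum norm on $I$. Markov's inequality for polynomials gives $\|\pi'\|\le2q^2\|\pi\|/h$. Hence $|\pi|\ge\|\pi\|/2$ on a subinterval of length $h/(4q^2)$, and by (r.1),
$$\sum_{s_j\in I}\pi(s_j)^2\ge\frac{mh}{16Aq^2}\|\pi\|^2 .$$
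The least squares fit is therefore unique and reproduces polynomials. On $I$, its weights are the values of a polynomial $\pi_*$ of degree at most $q$. Taking $\pi=\pi_*$ gives
$$\frac{mh}{16Aq^2}\|\pi_*\|^2\le\pi_*^{(a)}(s)\le(2q^2/h)^a\|\pi_*\| .\qquad\square$$

### Proof of Result 1

Put $c_j=(\mathbf x_j-\mathbf x_i)'(\hat{\boldsymbol\beta}-\boldsymbol\beta)$. By (A.2), $E\max_jc_j^2\le C/m$. Define $\tilde f,\tilde J,\tilde g$ like $\hat f,\hat J,\hat g$, with $R_j-c_j$ in place of $\hat R_j$. These functions are independent of area $i$, and $\hat g(\hat R_i+z)=\tilde g(R_i+z)$.

Identify $(v,\varepsilon)$ with $(v_i,\varepsilon_i)$. Let $Z$ be an independent variable with density $W$, and put $R^*=R+\delta Z$. Then $R^*$ has density $f_\delta(r)=EW_\delta(R-r)$. With $J_\delta(r)=E\{\varepsilon W_\delta(R-r)\}$, we have $E(\varepsilon\mid R^*=r)=J_\delta(r)/f_\delta(r)$.

We bound the errors of $\tilde J(r)$ and $\tilde f(r)$ using Lemma 1.

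- Removing the $c_j$ changes them, in mean, by at most $Cm^{-1/2}/(h\delta)$ and $Cm^{-1/2}/\delta^2$.
- Their standard deviations are then at most $C(mh^3)^{-1/2}$ and $C(mh)^{-1/2}/\delta$.
- The second derivative of $u\mapsto E\overline W_\delta(v+u\varepsilon-r)$ and the first derivative of $u\mapsto EW_\delta(v+u\varepsilon-r)$ are bounded by $C/\delta^2$. By (2), both biases are at most $Ch/\delta^2$.

Since $m^{-1/2}\le h^{5/2}$, it follows that
$$\sup_r\{E|\tilde J(r)-J_\delta(r)|+E|\tilde f(r)-f_\delta(r)|\}\le Ch^{1/2}. \tag{A.3}$$

Let $g^*=[J_\delta/f_\delta]_M$. Apply (A.1) and (A.3) on $|r|\le M^2$, and Chebyshev's inequality elsewhere. This gives
$$E\{\tilde g(R^*)-g^*(R^*)\}^2\le C(M^4h^{1/2}+M^{-2})\to0 .$$
The function $g^*$ minimizes $E\{\varepsilon-g(R^*)\}^2$ over $|g|\le M$. So, for every bounded Lipschitz $g$,
$$\limsup E\{\varepsilon-\tilde g(R^*)\}^2\le E\{\varepsilon-g(R)\}^2 .$$
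Such functions are dense in $L^2$ of the distribution of $R$, so we may replace $g$ by $g_1$. Since $Z$ and $\tilde g$ are independent of area $i$,
$$E\{\tilde g(R^*)-g_1(R)\}^2=E\{\varepsilon-\tilde g(R^*)\}^2-E\{\varepsilon-g_1(R)\}^2\to0 . \tag{A.4}$$
Averaging over $Z$ and applying Jensen's inequality proves the first claim.

For the second claim, note that $\int\hat g^2\hat f=\int\tilde g^2\tilde f$. Also
$$E\int_{|r|>M^2}|\tilde f|\le\sum_j|w_j^{(0)}|\Pr(|R_j-c_j|>M^2-1)\le CM^{-4}.$$
Together with (A.3), this gives $M^2E\int|\tilde f-f_\delta|\to0$. By (A.4), $\int\tilde g^2f_\delta\to Eg_1^2(R)$ in mean. Finally, $MSPE(\theta_i^B)=D_i\{1-Eg_1^2(R)\}$. $\square$

### Proof of Result 2

We work in the setting of (iii), which contains (i) and (ii). Write $x\lesssim y$ if $x\le L^Cy$ for $m\ge m_0$. Call a quantity *negligible* if it is uniformly smaller than every fixed power of $1/m$ for large $m$.

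Since $|\hat g_a|\le L^4$, we always have $\mathcal E\lesssim1$. We may therefore assume that $\eta\le L^{-9}$ and that level $0$ exists, because otherwise the bounds are trivial. Lemma 1 then applies at every level.

**Lemma 2.** Let $|r|\le L^2$ and $f(r)\ge\eta^2$, and put $\nu_l=\eta T_lf(r)^{1/2}+(\eta T_l)^2$. There is an event of probability at least $1-1/m$, determined by the pairs $(v_j,\varepsilon_j)$, $j\ne i$, with the following property. On this event, if $R_i=r$ and $\max_k|\xi_k|\le\eta$, then for all $l\le l^*$ and $a\le2$,
$$|\hat J_{a,l}-(H_l*J_a)(r)|\lesssim\nu_l,\qquad \bar f\lesssim f(r)\lesssim\bar f+\eta^2 .$$
The powers of $L$ in these bounds are absolute constants.

*Proof.* By (r.3) and Bernstein's inequality, the following hold with probability at least $1-m^{-2}$: all $|v_j|+|\varepsilon_j|$ are at most $L^2$, and the projection of $(R_j)_{j\ne i}$ onto the columns of $\mathbf X$ has length at most $CL$. The perturbations add at most $m^{1/2}\eta$ to this length. By (A.2),
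$$\hat R_j-\hat R_i=R_j-r-c_j,\qquad |c_j|\le L^2\eta,\qquad|\hat R_i-r|\le L^2\eta .$$
By (r.4), the density at any point within $4L^{-3}$ of $r$ is within a factor $A$ of $f(r)$. In particular, $f(r)\lesssim1$.

Fix $a$, $l$ and the side of integration. We need the integral from $-\infty$ only if $r\ge-L^2\eta$, and the integral from $+\infty$ only if $r\le L^2\eta$. By symmetry, consider the first. Write $T,h,G,w_j$ for $T_l,h_l,G_{a,l},w_j^{(a)}(h_l,L)$. By Lemma 1, $|w_j|\lesssim T^{a+1}/m$.

*Step 1: the mean.* The Fourier transform of $H_l$ is bounded and supported in $[-T,T]$. Hence $|G^{(L+1)}|\le CT^{L+2}$. By (r.3), $E|\varepsilon|^{L+1}\le A^{L+2}(L+1)!$. So, on $|u-s|\le h$, the function $u\mapsto EG(v+u\varepsilon-r)$ differs from its Taylor polynomial of degree $L$ by at most
$$CT(ATh)^{L+1}=CT(A/L^3)^{L+1},$$
which is negligible. By Lemma 1 and (2), $\sum_jw_jEG(R_j-r)$ differs negligibly from $(H_l*J_a)(r)$.

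*Step 2: localization.* Let $S=[-2L^3/T,\,2L^3/T]$ if $l\ge1$, and $S=[-2L^3/T,\,\infty)$ if $l=0$. For $|x|\le CL^2$ and $|y|\le L^2\eta$, we claim that, up to negligible terms,
$$|G(x)|\lesssim T^{1-a}1_S(x),\qquad|G'(x-y)|\lesssim T^{2-a}1_S(x). \tag{A.5}$$
Note that $|y|\le L^3/T$. For $l\ge1$, we have $G(x)=T^{1-a}G_*(Tx)$ for a fixed function $G_*$. Its Fourier transform is Gevrey, because that of $K(x)-K(x/2)/2$ vanishes near zero. Thus $G_*$ and $G_*'$ are $O\{\exp(-c|x|^{1/2})\}$, which proves (A.5). For $l=0$, the same decay holds on the negative half-line, $G$ grows at most linearly, and $T_0\lesssim1$.

Let $N_S$ count the areas with $|s_j-s|\le h$ and $R_j-r\in S$. For an area in this window with $|\varepsilon_j|\le L^2$, the variable $R_j$ is within $1/(LT)$ of $v_j+s\varepsilon_j$, which has density $f$. Hence
$$\Pr(R_j-r\in S)\lesssim f(r)/T .$$
For $l\ge1$ this follows from the first part of (r.4). For $l=0$ it follows from $\Pr(R\ge r-3L^{-3})\le Cf(r)$. If $r\ge3L^{-3}$, this last bound is the tail condition in (r.4). Otherwise $|r|\le3L^{-3}$, and (r.4) gives $1\le2Af(0)\le2A^2f(r)$.

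Thus $EN_S\lesssim mf(r)/T^2$. By Bernstein's inequality, $N_S\lesssim mf(r)/T^2+1$ with probability at least $1-m^{-3}$.

*Step 3: the random error.* Multiply each term $w_jG(R_j-r)$ by the indicator of $|v_j|+|\varepsilon_j|\le L^2$. This changes its mean negligibly. By (A.5), each term is then $\lesssim T^2/m$ in absolute value, and the sum of the variances is $\lesssim T^2f(r)/m$. By Bernstein's inequality, the deviation of the sum from its mean is $\lesssim\nu_l$ with probability at least $1-m^{-3}$.

*Step 4: the shifts.* Whatever the values of the $c_j$, (A.5) shows that their total effect is
$$\lesssim\eta\,\frac{T^3}{m}(N_S+1)\lesssim\eta T\{f(r)+T^2/m\}\lesssim\nu_l .$$
Here we used $f(r)\lesssim1$ and $\eta T\le1$.

*Step 5: the pilot estimate.* The count in $\bar f$ lies between the numbers of areas in the window with $|R_j-r|\le1/(2T_0)$ and with $|R_j-r|\le2/T_0$. As in Step 2, both numbers have means within constant factors of $mh_0f(r)/T_0$. With probability at least $1-m^{-3}$, Bernstein's inequality gives
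$$cf(r)-CL^{16}/m\le\bar f\le Cf(r)+CL^{16}/m .$$

There are at most $L$ levels, so a union bound completes the proof. $\square$

Choose $\lambda$ so large that Lemma 2 gives $|\hat J_{a,l}-(H_l*J_a)(r)|\le t_l/2$. The lemma also gives $t_l\lesssim\nu_l$. If $|\hat x-x|\le t/2$, then $|\hat x1(|\hat x|>t)-x|\le\frac32\min(|x|,t)$. Since $\sum_lH_l=K_{T_{l^*}}$, we obtain
$$|\hat J_a-J_a(r)|\lesssim\nu_0+\sum_{l=1}^{l^*}\min\{|(H_l*J_a)(r)|,\nu_l\}+|(K_{T_{l^*}}*J_a)(r)-J_a(r)| . \tag{A.6}$$

Let $P\in\mathcal P_\alpha$. The kernel $K$ has integral one, and all its higher moments vanish. Subtract the Taylor polynomial of $J_a$ at $r$, and use (r.5) within distance $L^3/T$ of $r$. The rest of the convolution is negligible, by the decay of $K$ and $\int|J_a|\le C$. Hence
$$|(K_T*J_a)(r)-J_a(r)|\lesssim T^{-\alpha}f(r),\qquad T_0\le T\le\eta^{-1}. \tag{A.7}$$

Put $\rho=\eta^{\alpha/(\alpha+1)}$, and suppose that $f(r)\ge\rho^2$. In (A.6), use $\nu_l$ when $T_l\le\eta^{-1/(\alpha+1)}$ and (A.7) otherwise. Since $T_{l^*}^{-\alpha}\lesssim\rho+\Delta^\alpha$,
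$$|\hat J_a-J_a(r)|\lesssim(\rho+\Delta^\alpha)f(r)^{1/2}.$$
By (A.1), $(\hat g_a-[g_a(r)]_M)^2\lesssim(\rho^2+\Delta^{2\alpha})/f(r)$.

Integrate this bound against $f$ over $\{|r|\le L^2,\ f(r)\ge\rho^2\}$. The other values of $R_i$, the exceptional event of Lemma 2 and the event $\max_k|\xi_k|>\eta$ have total probability $\lesssim\rho^2$. On them the error is at most $2M$.

Truncating $g_a$ has a negligible effect, because by Jensen's inequality and (r.3),
$$E|g_a(R)-[g_a(R)]_M|^4\le M^{-L}E|\varepsilon|^{a(L+4)}\le L^{-4L}A^{2L+9}(2L+8)!\,.$$
Since $M\lesssim1$, we conclude that, for $a=1,2$,
$$E\{\hat g_a-g_a(R_i)\}^2+E\{\hat g_a-g_a(R_i)\}^4\lesssim\rho^2+\Delta^{2\alpha}. \tag{A.8}$$

If $P\in\mathcal P_\infty$, Fourier inversion bounds the left side of (A.7) by $Ce^{-T/(2A)}$, which is negligible. Only $\nu_0$ remains in (A.6). The same argument with $\rho=\eta$ gives (A.8) with right side $\eta^2$.

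Finally, $\hat\theta_i-\theta_i^B=\xi_i-s\{\hat g_1-g_1(R_i)\}$ and $|\hat g_1^2-g_1^2|\le2M|\hat g_1-g_1|+(\hat g_1-g_1)^2$. So (A.8) bounds $\mathcal E$. Without perturbations, it also bounds $E(CMSPE_i-V_i)^2=E(\hat\theta_i-\theta_i^B)^4$. $\square$

### Proof of Result 3

Let $\phi$ be the standard normal density, and put $d=k+1$. Let $\chi$ be an odd Gevrey function supported on $[-1,1]$, with $\int x\chi(x)\,dx=1$. For $T\ge1$, let $\zeta$ be smooth and supported on $[1,2]$, with $|\zeta^{(t)}|\le C_tT^t$ for every $t$. Consider
$$p_\zeta(v,\varepsilon)=\phi(v)\phi(\varepsilon)+\gamma T^{-\alpha}(sT)^{-d}\,\partial_\varepsilon^d\{\zeta(v+s\varepsilon)\chi(\varepsilon)\}.$$
The second term is bounded by $C\gamma$ and is supported in a fixed compact set. For a small constant $\gamma$, it is therefore at most half the first term in absolute value. Integration by parts shows that it changes neither the density of $v$ nor the first $k$ conditional moments of $\varepsilon$.

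In the coordinates $(r,\varepsilon)$ with $r=v+u\varepsilon$, the operator $\partial_\varepsilon$ becomes $u\partial_r+\partial_\varepsilon$. So the density of $v+u\varepsilon$ changes by
$$\Psi_u(r)=\gamma T^{-\alpha}\Big(\frac{u}{sT}\Big)^d\int\zeta^{(d)}\{r-(u-s)\varepsilon\}\chi(\varepsilon)\,d\varepsilon .$$
In particular $\Psi_s=0$, so $f$ remains normal. The changes in $J_1$ and $J_2$ are
$$\gamma T^{-\alpha-d}\zeta^{(d)}\qquad\text{and}\qquad-\frac{2d}{s}\gamma T^{-\alpha-d}\zeta^{(d-1)}. \tag{A.9}$$
Both have $C^\alpha$ norm at most $C\gamma$. Hence $p_\zeta\in\mathcal P_{\alpha,k}$.

The distribution of $Y_i$ does not depend on $\zeta$. Any predictor can thus be viewed as an estimator of the function $g_1$ from the other areas, with loss in $L^2(f)$. The same applies to estimators of $V_i$ and the function $g_2-g_1^2$.

Under $p_0$, we have $g_1(r)=sr/(1+s^2)$, which is bounded away from zero on $[1,2]$. By (A.9), the change in $g_2-g_1^2$ is therefore the change in $g_1$, times a factor bounded away from zero, plus a term of order $\gamma T^{-\alpha-1}$. For large $T$, the separations of $g_1$ found below thus hold for $g_2-g_1^2$ as well.

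All the marginal densities are bounded below on the support of $\Psi_u$. Suppose that two members of the family differ by the term generated by $\zeta$. By Plancherel's identity, their Kullback–Leibler divergence in an area with $s_j=u$ is at most
$$C\int\Psi_u^2\le C\gamma^2T^{-2\alpha}\int|y/T|^{2d}\,|\mathcal F\zeta(y)|^2\,|\mathcal F\chi\{(u-s)y\}|^2\,dy, \tag{A.10}$$
where $\mathcal F$ is the Fourier transform. Fix a non-zero Gevrey function $z$ supported in $(0,1)$.

*Part (i).* Take $T=\lfloor m^{1/(2\alpha+2)}\rfloor$ and
$$\zeta_\omega(r)=\sum_{t=0}^{T-1}\omega_tz\{T(r-1)-t\},\qquad\omega\in\{0,1\}^T .$$
We have $|\mathcal F\chi(x)|\le C\min(1,|x|^{-1})$. For two vectors $\omega$ that differ in one coordinate, (A.10) is therefore at most
$$C\gamma^2T^{-2\alpha-1}\min\{1,(T|u-s|)^{-2}\}.$$
Divide $[s_L,s_U]$ into intervals of length between $1/T$ and $2/T$, and apply (r.1). The total divergence is at most $C\gamma^2mT^{-2\alpha-2}$, which is at most one for small $\gamma$.

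On the $t$th cell, $g_1$ and $g_2$ depend only on $\omega_t$. By (A.9), the two versions of $g_1$ on that cell have squared $L^2(f)$ distance at least $c\gamma^2T^{-2\alpha-1}$. When neighbouring divergences are at most one, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximum risk below by a constant times the sum of these squared distances. This gives $cT^{-2\alpha}$.

*Part (ii).* Take $T=C_1L^2/\Delta'$, and compare $\zeta=0$ with $\zeta(r)=z(r-1)\cos(Tr)$. Areas with $s_j=s$ contribute no divergence. For the other areas, split the integral in (A.10) at $|y|=T/2$.

- For $|y|\le T/2$, we have $|\mathcal F\zeta(y)|\le C\exp(-cT^{1/2})$.
- For $|y|>T/2$, we have $|\mathcal F\chi\{(u-s)y\}|\le C\exp\{-c(T\Delta')^{1/2}\}$, while $\int|y/T|^{2d}|\mathcal F\zeta(y)|^2dy\le C$.

For large $C_1$, the total divergence is at most one. By (A.9), the two versions of $g_1$ have squared distance at least $c\gamma^2T^{-2\alpha}$. Le Cam's two-point bound proves the claim.

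*Part (iii).* We use the classical construction of functions that are invisible from finitely many directions (see Smith, Solmon and Wagner, 1977). Let $u_1=s,u_2,\dots,u_N$ be the distinct values. Let $b\ge0$ be a non-zero smooth function on $\mathbb R^2$ with compact support. For small $\gamma$, the density
$$\phi(v)\phi(\varepsilon)+\gamma\prod_{t=1}^N(\partial_\varepsilon-u_t\partial_v)\,\partial_\varepsilon^db(v,\varepsilon)$$
belongs to $\mathcal P_{\alpha,k}$. The $t$th factor differentiates along the level lines of $v+u_t\varepsilon$. The data therefore have exactly the same distribution as under $\gamma=0$.

In the coordinates $(r,\varepsilon)$ with $r=v+s\varepsilon$, that factor is $(s-u_t)\partial_r+\partial_\varepsilon$. Integration by parts shows that $J_1$ changes by
$$-\gamma s^d\prod_{t=2}^N(s-u_t)\;\partial_r^{N-1+d}\int b(r-s\varepsilon,\varepsilon)\,d\varepsilon .$$
This is a non-zero multiple of a derivative of a non-zero compactly supported function, so it does not vanish identically. The two models have different best predictors and cannot be distinguished for any $m$. $\square$
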